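# Sharp Centering-Time Thresholds for Ordering-Flexible Platoon Merging under Nearest-Neighbor Attraction–Repulsion Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The C2TE algorithm of Hu et al. merges vehicles that know neither their number $N$ nor their rank into a platoon centered on a virtual target. This paper determines how fast that can be done. We consider single-integrator vehicles with exact measurements that start separated and within distance $O(N)$ of the target. We allow every memoryless, $N$-independent law of bounded gain in which a vehicle is attracted by the target and repelled by its two adjacent vehicles. For nondecreasing $\omega\ge1$, some such law forms the platoon and centers it to a fixed tolerance in time $O(N\omega(N)\log^2N)$ if and only if $\sum_N1/(N\omega(N))<\infty$. Thus $O(N\log^{3+\eta}N)$ is attainable for every $\eta>0$, whereas $O(N\log^3N)$ is not. For laws with front–rear symmetry, the same condition is necessary for time $O(N^2\omega(N))$. It is also sufficient if the tolerance is at least twice the largest permitted gap. C2TE with nearest-neighbor sensing is symmetric, so its centering time is not $O(N^2\log N)$.

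## 1 Introduction

Ordering-flexible platooning lets vehicles form a single file without being assigned places in it [1,2]. In the merging stage of the C2TE algorithm [1], all vehicles are drawn to one virtual target and pushed apart by their neighbors. The resulting platoon has its midpoint at the target, although no vehicle knows how long it is. Hu et al. establish asymptotic convergence and leave a finite-time analysis open [1, Remark 5.2]. Earlier work on speed as a function of $N$ falls into two groups, according to whether the final positions are prescribed.

For prescribed positions, symmetric bidirectional control has a stability margin of order $N^{-2}$. Slight asymmetry improves it to order $N^{-1}$ [3], and fixed asymmetry makes it independent of $N$ [4]. In these works, however, the final positions are given by offsets from a reference vehicle. Centering is different, because the correct position of the head depends on the unknown length of the platoon.

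For final states that the agents must find together, Olshevsky and Tsitsiklis [5] proved an $\Omega(N^2)$ lower bound for averaging on a line by differentiable rules with one scalar state per agent. Their proof linearizes at consensus, so it does not cover reaching a fixed tolerance from far away. The center of a path can also be found by exchanging counters [6], but that needs memory and messages. We know of no subquadratic centering law that uses positions alone, and of no earlier superlinear lower bound covering the class of laws considered here.

We settle both questions for attraction–repulsion laws. Our fast law uses a speed–gap relation with many sign changes. It is suggested by the extremal current principle of Popkov and Schütz [7], according to which an open system carries the extreme flux available between its two boundary densities. The analysis uses the classical comparison method for cooperative systems [8]. There are two contributions.

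1. We construct a Lipschitz law that centers the platoon in nearly linear time, using only the information available to C2TE. We prove a matching lower bound for all nearest-neighbor attraction–repulsion laws of bounded gain (Theorem 5.1).
2. We find the corresponding threshold for symmetric laws, which is larger by a factor $N/\log^2N$ (Theorem 5.2). Its lower bound applies to C2TE with nearest-neighbor sensing. Its upper bound needs a tolerance of twice the largest permitted gap.

Sections 2 and 3 give the model and the problem. Section 4 constructs two laws, Section 5 proves the bounds, and Section 6 concludes. The longer proofs are in the appendix.

We write $v_+=\max\{v,0\}$ and compare vectors componentwise. Logarithms are binary. Implied constants may depend on the law and on fixed parameters, but not on $N$.

## 2 Preliminaries

### 2.1 Multi-Vehicle System

We study the longitudinal part of Stage 2 in [1], which is decoupled there from the lateral part. Let $q_i$ be the position of vehicle $i$ relative to the target, which cruises at constant speed. For the analysis only, number the vehicles from the head. Put $g_i=q_i-q_{i+1}$ and $g_0=g_N=\infty$. As in [1], $r>0$ is the safe distance, $\rho>r$ bounds the gaps of a platoon, and $R>\rho$ is the sensing radius.

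A *law* is one function $U$, used by every vehicle for every $N$:
$$\dot q_i=U(q_i,g_{i-1},g_i).$$
If $U$ is discontinuous, solutions are understood in the sense of Filippov. A *configuration* is a vector $z_1>\dots>z_N$ whose gaps exceed $r$.

### 2.2 Attraction–Repulsion Laws

**Definition 2.1** (Attraction–repulsion law). A *net force* is a function $f(q,\alpha,\beta)$ that is nonincreasing in the position $q$, nondecreasing in the front gap $\alpha$, and nonincreasing in the rear gap $\beta$. A law is an *attraction–repulsion law with gain $L$* if it has a net force such that, along every solution, for almost all $t$, all $i$ and all $\delta\ge0$,
$$
\begin{aligned}
f(q_i,g_{i-1},g_i+\delta)\le0&\ \Longrightarrow\ \dot q_i\le L\delta,\\
f(q_i,g_{i-1}+\delta,g_i)\ge0&\ \Longrightarrow\ \dot q_i\ge-L\delta .
\end{aligned}\tag{1}
$$

In words, if withdrawing a neighbor by $\delta$ would cancel the net push, then the vehicle moves away from that neighbor at speed at most $L\delta$. Every $L$-Lipschitz $U$ with the three monotonicity properties qualifies, with $f=U$. Forces need not be additive or reciprocal. Some gain bound is needed, since multiplying $U$ by a constant rescales time.

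Write $f_i(z)$ for the net force on vehicle $i$ in a configuration $z$. Call $z$ *balanced* if all $f_i(z)$ vanish. The reflection $q_i\mapsto-q_{N+1-i}$ produces the *mirror law* $-U(-q,\beta,\alpha)$, with net force $-f(-q,\beta,\alpha)$ and the same gain. A law is *symmetric* if this leaves $U$ and $f$ unchanged.

**Lemma 2.1** (Comparison). *Let $q$ be a solution of an attraction–repulsion law with gain $L$. Let $z$ be a configuration, $\delta\ge0$, and $S$ a set of vehicles such that*
$$f(z_i,\,z_{i-1}-z_i,\,z_i-z_{i+1}+\delta)\le0\qquad(i\in S),$$
*where missing gaps are infinite. Suppose that $q(t_0)\le z$, and that $q_i\le z_i$ on $[t_0,t_1]$ for $i\notin S$. Then $q_i(t)\le z_i+L\delta(t-t_0)$ on $[t_0,t_1]$ for all $i$.*

*Proof.* The function $e=\max_i(q_i-z_i)$ is absolutely continuous, and almost everywhere $\dot e=\dot q_i$ for each maximizing $i$. If $e>0$, such an $i$ lies in $S$. Compared with $z$, this vehicle is further forward, its front gap is no larger, and its rear gap is no smaller. Monotonicity and (1) give $\dot e\le L\delta$. ∎

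### 2.3 The C2TE Law

Let $\phi(g)=\frac1{g-r}-\frac1{\rho-r}$ and $c>0$. With the linear class-$\mathcal K$ function analyzed in [1], vehicle $i$ takes $\dot q_i=u$ from
$$
\min_{u,\delta}\ u^2+c\sum_k\delta_k^2\quad\text{s.t.}\quad\frac{\partial\phi_k}{\partial q_i}u\le-\phi_k+\delta_k.\tag{2}
$$
There is one constraint with $\phi_k=|q_i|$, and one with $\phi_k=\phi(|q_i-q_j|)$ for each other vehicle $j$ within distance $R$. At $q_i=0$ we take the derivative of $|q_i|$ to be $0$. If $R\le2r$, only adjacent vehicles are sensed. Both parameter sets in [1] satisfy this condition.

## 3 Problem Formulation

Fix a tolerance $\varepsilon>0$ and a constant $D\ge\rho$. An initial state is *admissible* if all gaps are at least $\rho$, as in [1, Assumption 5], and all $|q_i|\le DN$.

**Definition 3.1** (Centering law). An attraction–repulsion law is a *centering law* if, for all large $N$, solutions from admissible states exist for all time and meet three objectives.

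1. **(Collision avoidance)** All gaps remain greater than $r$.
2. **(Platoon cruising)** $\dot q\to0$, and $q$ converges to a balanced configuration with gaps in $(r,\rho)$.
3. **(Centering)** There is a time after which every such solution has all gaps below $\rho$ and $|q_1+q_N|\le2\varepsilon$.

The infimum of the times in Objective 3 is the *centering time* $T_N$.

The first two objectives correspond to the longitudinal objectives of [1, Definition 3.2]. Centering is not listed there, but C2TE provides it.

**Lemma 3.1.** *If $R\le2r$, then (2) is a symmetric centering law with gain $3$, for all $c,\varepsilon>0$.*

*Proof.* See Appendix A. ∎

**Problem 1.** Determine which growth rates of $T_N$ centering laws can achieve.

**Problem 2.** Do the same for symmetric centering laws.

Throughout, $\omega:\mathbb N\to[1,\infty)$ is nondecreasing. Both answers involve the condition
$$\sum_{N\ge1}\frac1{N\omega(N)}<\infty,\qquad\text{equivalently}\qquad\sum_{k\ge0}\frac1{\omega(2^k)}<\infty.\tag{3}$$

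## 4 Centering Law Design

In this section we assume (3) and fix $r<\ell<\rho'<\rho$. Each design uses summable widths $w_j>0$ and the levels
$$\ell_j=\ell+\sum_{k\ge j}w_k,\qquad j\ge1.$$
The widths contain a factor $\kappa\in(0,r/8]$, chosen small enough that $\ell_1<\rho'$.

### 4.1 An Asymmetric Law

Let $2^{\nu(j)}$ be the largest power of two dividing $j$. Set
$$\eta_p=\frac{\kappa}{2^p(p+1)\,\omega(2^{\lfloor p/2\rfloor})},\qquad w_j=2^{\nu(j)}\eta_p\quad(2^p\le j<2^{p+1}).$$
The sum of $2^{\nu(j)}$ over this range of $j$ is $2^p(1+p/2)$. Hence $\sum_jw_j<\infty$ by (3).

On the cell $I_j=[\ell_{j+1},\ell_j]$, let $|s(g)|$ be the distance from $g$ to the nearest of the two endpoints and the midpoint. Give $s$ the positive sign on the upper half of the cell and the negative sign on the lower half. Put $s=0$ outside the cells. The maps $g\mapsto g\pm s(g)$ are nondecreasing and send each cell into itself.

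Let $\Lambda=\min\{\varepsilon/3,r/4\}$. Choose a strictly decreasing Lipschitz function $\psi:\mathbb R\to(\ell,\rho')$ with $\psi(j\Lambda)=\ell_j$ for $j\ge1$. The law is
$$U(q,\alpha,\beta)=\min\{\alpha+s(\alpha),\,\psi(q)\}-\min\{\beta-s(\beta),\,\psi(-q)\}.\tag{4}$$

**Remark 4.1.** Through $\psi$, each end vehicle expresses its distance from the target as a gap. Where $\psi$ is inactive, a chain with uniform gap $\gamma$ travels at speed $2s(\gamma)$. If the gaps requested by the two ends are $m$ cells apart, some cell between them has an index divisible by a power of two of order $m$. That cell supplies a speed proportional to $m$, in either direction.

### 4.2 A Symmetric Law

Now take $w_j=\kappa/(j\omega(j))$. Let $h=\ell_{j+1}$ on $[\ell_j-w_j/4,\ \ell_j+w_j/4]$, and interpolate linearly between these intervals. Put $h(\ell)=\ell$ and $h=\ell_2$ on $[\ell_1,\infty]$. Since the widths decrease, $h$ is nondecreasing and $2$-Lipschitz. Moreover $h(g)\le\hat g:=\min\{g,\ell_1\}$.

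Let $\lambda(q)$ be $\frac12+\frac q{2r}$ clipped to $[0,1]$. The law is
$$U(q,\alpha,\beta)=\lambda(q)\big(h(\alpha)-\hat\beta\big)+\lambda(-q)\big(\hat\alpha-h(\beta)\big).\tag{5}$$
It is symmetric. Its gaps count vehicles from each end, much as the counters in [6] do.

**Remark 4.2.** Both laws are bounded and ignore vehicles beyond distance $\rho'$. After multiplication by a small constant, they never make a vehicle reverse on the road. They do rely on gap differences that shrink with $N$, and we claim no robustness to a fixed level of measurement noise.

## 5 Convergence and Lower-Bound Analysis

### 5.1 Safety and Convergence

**Lemma 5.1.** *Laws (4) and (5) are attraction–repulsion laws that meet Objectives 1 and 2. From every admissible state, all gaps stay at least $\ell$, and they are permanently below $\rho$ after time $O(N)$.*

*Proof.* See Appendix B. ∎

### 5.2 Centering Times of the Two Laws

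**Lemma 5.2.** *Law (4) has $T_N=O(N\omega(N)\log^2N)$.*

*Proof.* See Appendix C. ∎

**Lemma 5.3.** *If $\varepsilon\ge2\rho$, law (5) has $T_N=O(N^2\omega(N))$.*

*Proof.* Let $N\ge4$, $p=\lfloor N/2\rfloor-1$, $p'=\lceil N/2\rceil$ and $\delta=w_N/4$. Define $z$ by placing vehicle $p+1$ at $0$. The $k$-th gap from the head is $\ell_{k+1}-\delta$ for $k\le p$. The $k$-th gap from the tail is $\ell_{k+1}+\delta$ for $k\le p'$.

At $z$, law (5) gives every vehicle other than $p+1$ the velocity $\delta$. Since $p'>p$, vehicle $p+1$ has velocity
$$\tfrac12(\ell_{p+1}-\ell_{p'+1})+\tfrac12(\ell_{p+2}-\ell_{p'+2})-\delta\ \ge\ w_N-\delta\ \ge\ \delta .$$
By the monotonicity argument of Lemma 2.1, $\max_i(z_i-q_i)$ decreases at rate at least $\delta$ while it is positive. Initially it is at most $(D+\rho)N$. Thus $q\ge z$ after time $O(N^2\omega(N))$.

Since $p'-p\le2$ and $Nw_N<\rho$, we have $z_1+z_N\ge-2\rho-N\delta\ge-2\varepsilon$. Symmetry gives the opposite bound on $q_1+q_N$, and Lemma 5.1 controls the gaps. ∎

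### 5.3 Lower Bounds for All Centering Laws

Fix a centering law with gain $L$. For each $N$, fix a *test solution* starting from the admissible state $q_i(0)=-i\rho$. Let $t_k$ be the first time at which its $k$-th vehicle reaches the target. Every configuration with $z_1\ge0$ and gaps at most $\rho$ satisfies $z\ge q(0)$.

We bound the test solution by joining pieces of the law's own limiting platoons of different sizes.

**Lemma 5.4.** *There are an integer $K$ and balanced configurations $z^y$, $y=1,2,\dots$, with gaps in $(r,\rho)$ and with the following properties. Each $z^y$ has a front part of $a_y\ge1$ vehicles at positions $\ge0$ and a rear part of $b_y\ge1$ vehicles at positions $\le0$. If $\sigma_y$ is the gap between the parts, then*
$$a_y+b_y\le Ky,\qquad a_{y+1}\ge a_y+6,\qquad b_{y+1}\ge b_y+6,\qquad\sigma_{y+1}<\sigma_y.$$
*For $N=a_y+b_{y+1}$, one has $t_{a_y+1}\le T_N<\infty$. The reflected configurations have the same properties for the mirror law, with $a_y$ and $b_y$ exchanged.*

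*Proof.* See Appendix D. ∎

**Lemma 5.5.** *Let $m\ge1$ and $x>2m$ be integers, and let $N=a_x+b_{x+1}$. Suppose that*
$$\sigma_{x-2m}=\gamma_0>\gamma_1>\dots>\gamma_p>r,\qquad\gamma_p\le\sigma_{x+2m+1},\qquad p\le5m.$$
*Suppose also that $f(0,\gamma_j,\gamma_j)\le0$ and $\gamma_j-\gamma_{j+1}\le\delta$ for all $j<p$. Then*
$$t_{a_x-6m+1}-t_{a_x-12m+1}\ \ge\ \frac{mr}{L\delta}.$$

*Proof.* Put $k=a_x-12m$. Lemma 5.4 gives $k\ge a_{x-2m}$ and $N-k\le b_{x+2m+1}$. Build a configuration $z$ in three steps.

- Set $z_{k+p+1}=0$ and $z_{k+j}-z_{k+j+1}=\gamma_j$ for $0\le j\le p$. Call vehicles $k+1,\dots,k+p$ the *ramp*.
- Vehicles $k+p+1,\dots,N$ copy an initial segment of the rear part of $z^{x+2m+1}$, shifted forward to begin at $0$.
- Vehicles $k-a_{x-2m}+1,\dots,k$ copy the front part of $z^{x-2m}$. The shift is forward, because $z_k\ge\sigma_{x-2m}$. Any remaining vehicles precede them at spacing $\rho$.

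Compared with its balanced original, each copied vehicle is no further back, has no larger a front gap, and has no smaller a rear gap. The same holds for each remaining vehicle, compared with the head of $z^{x-2m}$. Hence $f_i(z)\le0$ outside the ramp. On the ramp,
$$f(z_{k+j},\gamma_{j-1},\gamma_j+\delta)\le f(0,\gamma_{j-1},\gamma_{j-1})\le0 .$$

We have $q(0)\le z$. Up to time $t_{k+1}$, the ramp vehicles satisfy $q_i\le0<z_i$. Lemma 2.1, with $\delta=0$ and $S$ the complement of the ramp, gives $q(t_{k+1})\le z$. A second application, with all vehicles in $S$, gives $q_i(t)\le z_i+L\delta(t-t_{k+1})$ from then on. Finally, $z_{k+6m+1}\le-(6m-p)r\le-mr$. ∎

**Lemma 5.6.** *Let $n\ge16$ be a power of four. Put $W_n=\sigma_n-\sigma_{4n}$, and let $T^*$ be the largest of the centering times $T_N$ with $n\le N\le6Kn$. Then*
$$T^*\ge\frac{r\,n(\log n-3)^2}{256\,LW_n}.$$
*If the law is symmetric, then also $T^*\ge rn^2/(LW_n)$.*

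*Proof.* Color $y$ white if $f(0,\sigma_y,\sigma_y)\le0$, and black otherwise. For $n\le y<4n$, let $y^+$ be the next index of the same color, or $4n$ if there is none below $4n$. Put $d_y=\sigma_y-\sigma_{y^+}>0$. The sum over each color telescopes, so
$$\sum_{n\le y<4n}d_y\le2W_n.\tag{6}$$
For $2n\le x<3n$ and $m\in\{1,2,4,\dots,n/16\}$, define
$$\delta_m(x)=\max\{d_y:|y-x|\le2m\}.$$

Suppose that $x-2m$ is white. Iterate $y\mapsto y^+$ from $x-2m$ until the index exceeds $x+2m$. This takes at most $4m+1\le5m$ steps. The gaps $\sigma_y$ along the way satisfy the hypotheses of Lemma 5.5 with $\delta=\delta_m(x)$. For fixed $x$, the time intervals obtained for different $m$ have disjoint interiors. By Lemma 5.4, they lie in $[0,T_N]$, where $N=a_x+b_{x+1}$.

If $x-2m$ is black, the same argument applies to the mirror law, with $N=b_x+a_{x+1}$. The mirror law has the same centering times, and both values of $N$ lie in $[n,6Kn]$. Therefore
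$$2T^*\ge\frac rL\sum_m\frac m{\delta_m(x)}\qquad(2n\le x<3n).\tag{7}$$

Let $d_1^*\ge d_2^*\ge\cdots$ be the $d_y$ in decreasing order. Given $m$, put $k=n/(16m)$. At most $k(4m+1)<n/2$ values of $x$ are within $2m$ of the indices of $d_1^*,\dots,d_k^*$. For all other $x$, we have $\delta_m(x)\le d_k^*$. Averaging (7) over $x$ gives
$$2T^*\ge\frac{rn}{32L}\sum_k\frac1{k\,d_k^*},$$
where $k$ runs over the $\log n-3$ powers of two from $1$ to $n/16$. Since $kd_k^*\le2\sum_{k/2<i\le k}d_i^*$, inequality (6) gives $\sum_kkd_k^*\le4W_n$. The Cauchy–Schwarz inequality now yields the first bound.

For a symmetric law, $f(0,\gamma,\gamma)=0$ for every $\gamma$. Apply Lemma 5.5 with $x=2n$, $m=n/2$, and $5m$ equal steps from $\sigma_n$ to $\sigma_{4n}$. Then $\delta=W_n/(5m)$, so $T^*\ge5m^2r/(LW_n)\ge rn^2/(LW_n)$. ∎

### 5.4 The Two Thresholds

**Theorem 5.1.** *Let $\varepsilon>0$, and let $\omega\ge1$ be nondecreasing. A centering law in the sense of Definition 3.1 with*
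$$T_N=O\big(N\omega(N)\log^2N\big)$$
*exists if and only if (3) holds. When it exists, it can be chosen bounded and Lipschitz, with sensing radius below $\rho$.*

*Proof.* Lemmas 5.1 and 5.2 give sufficiency. Conversely, the stated bound and Lemma 5.6 give $1/\omega(6K4^j)=O(W_{4^j})$. The sum of the $W_{4^j}$ telescopes to at most $\rho-r$. Since $\omega$ is nondecreasing, (3) follows. ∎

**Theorem 5.2.** *Let $\varepsilon>0$, and let $\omega\ge1$ be nondecreasing. If a symmetric centering law has $T_N=O(N^2\omega(N))$, then (3) holds. Conversely, if (3) holds and $\varepsilon\ge2\rho$, such a law exists. In particular, C2TE with $R\le2r$ has*
$$\limsup_{N\to\infty}\frac{T_N}{N^2\log N}=\infty .$$

*Proof.* Necessity follows as in Theorem 5.1, from the second bound of Lemma 5.6. Lemmas 5.1 and 5.3 give sufficiency. For the last statement, use Lemma 3.1 and $\omega(N)=1+\log N$. ∎

## 6 Conclusion

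With the information that C2TE already uses, an ordering-flexible platoon can be formed and centered in time $O(N\log^{3+\eta}N)$ for every $\eta>0$. No nearest-neighbor attraction–repulsion law of bounded gain achieves $O(N\log^3N)$, and no symmetric one achieves $O(N^2\log N)$. These lower bounds depend on the centering requirement. They do not cover laws with memory, communication, longer-range sensing or nonmonotone responses. Whether a memoryless nonmonotone law can center in linear time remains open.

## 7 Appendix

### Appendix A

*Proof of Lemma 3.1.* Put $\mu=(\phi')^2=(g-r)^{-4}$ and $F=\phi_+|\phi'|$, both taken to be zero at $g=\infty$. These functions are nonincreasing. Thus
$$f(q,\alpha,\beta)=-q-F(\alpha)+F(\beta)$$
is a net force. Both $f$ and (2) are symmetric.

Let $\zeta=\operatorname{sgn}q$. After the slacks are eliminated, the optimal $u$ is the zero of
$$G(u)=\frac uc+\zeta(\zeta u+|q|)_++\big(\phi(\alpha)|\phi'(\alpha)|+\mu(\alpha)u\big)_+-\big(\phi(\beta)|\phi'(\beta)|-\mu(\beta)u\big)_+ .$$
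A neighbor's term is omitted if its gap exceeds $R$. Every term, with its sign, is nondecreasing in $u$, and $G(0)=-f$. The slope of $G$ lies between $1/c$ and $1/c+1+\mu(\alpha)+\mu(\beta)$. Hence
$$u\ \text{ lies between }\ \frac f{1/c+1+\mu(\alpha)+\mu(\beta)}\ \text{ and }\ cf.\tag{8}$$

On $(r,\rho)$ we have $|F'|=(\phi')^2+\phi\phi''\le3\mu$, and $F=0$ beyond $\rho$. Therefore $(F(\beta)-3\delta\mu(\beta))_+\le F(\beta+\delta)$ for all $\delta\ge0$. It follows that $G(3\delta)\ge-f(q,\alpha,\beta+\delta)$, so
$$u\le3\delta+c\,f(q,\alpha,\beta+\delta)_+.\tag{9}$$
The bounds in (8) and (9) are continuous in the state, so they hold along Filippov solutions. Inequality (9) and its mirror image give (1) with $L=3$.

Next, $f_i=-\partial E/\partial q_i$, where
$$E=\tfrac12\sum_iq_i^2+\tfrac12\sum_{i<N}\phi(g_i)_+^2 .$$
On the set of configurations, $E$ is strongly convex and has compact sublevel sets. By (8), it is nonincreasing along solutions. This gives global existence and collision avoidance.

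For fixed $N$, all admissible states lie in one sublevel set. On that set, (8) gives $\dot E\le-c_N|\nabla E|^2$ for some $c_N>0$. Thus the solutions converge uniformly to the unique minimizer of $E$, and $\dot q\to0$.

The minimizer is invariant under reflection, so $q_1+q_N=0$ and $\sum_iq_i=0$ there. Summing its balance equations gives $F(g_i)=q_1+\dots+q_i>0$ for $i<N$. Its gaps therefore lie in $(r,\rho)$, and all three objectives follow. ∎

### Appendix B

*Proof of Lemma 5.1.* For gaps at least $\ell$, both laws have the following properties.

- $U$ is Lipschitz and has the three monotonicity properties of a net force. For (5), monotonicity in $q$ follows from $h(\alpha)-\hat\beta\le\hat\alpha-h(\beta)$.
- $U$ is constant in each gap on $[\rho',\infty]$.
- $U(q,\alpha,\ell)\ge0\ge U(q,\ell,\beta)$.
- $\chi(q):=U(q,\infty,\infty)$ satisfies $q\chi(q)<0$ for $q\ne0$.

Extend $U$ by treating smaller gaps as $\ell$, and take $f=U$. If $g_i\le\ell$, then $\dot g_i\ge0$. Hence the gaps stay at least $\ell$.

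If $g_i\ge\rho'$, then $\dot q_i\le\chi(q_i)$ and $\dot q_{i+1}\ge\chi(q_{i+1})$, so $\dot g_i\le0$. A gap that falls below $\rho$ therefore stays below $\rho$, also in the limit. Let $v=\min\{-\chi(r/2),\chi(-r/2)\}>0$. If $g_i\ge\rho$ held until time $DN/v$, we would then have $q_i\le r/2$ and $q_{i+1}\ge-r/2$. This is a contradiction, which proves the $O(N)$ bound.

It remains to prove convergence. Solutions are bounded, by Lemma 2.1 and its mirror image applied to chains of spacing $\rho$ far ahead of and far behind the target. For any two solutions $q,q'$, the argument of Lemma 2.1 shows that $\max_i(q_i-q_i')_+$ is nonincreasing. Applying this to time shifts of one solution shows that $V(t)=\max_i(\dot q_i)_+$ decreases to a limit $V_\infty$.

Fix $t_0$, and put $y_i=V(t_0)-\dot q_i\ge0$ for $t\ge t_0$. During $[t,t+\tau]$, each vehicle advances by at most $\tau V(t_0)$. Raising the displacements of the neighbors of $i$ to this value does not decrease the input of $i$. Raising its own displacement to this value changes that input by at most $L'\int_t^{t+\tau}y_i$, for a constant $L'$. The resulting state is a forward translate of $q(t)$, where the input is at most $\dot q_i(t)$. Hence $\dot y_i\ge-L'y_i$ almost everywhere.

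Suppose that $V_\infty>0$, and fix $B>0$. The vehicle attaining $V(t_0+B)$ satisfies
$$y_i\le e^{L'B}\big(V(t_0)-V_\infty\big)\qquad\text{on }[t_0,t_0+B].$$
For large $t_0$, it therefore advances by at least $BV_\infty/2$. Since $B$ is arbitrary, this contradicts boundedness. So $V_\infty=0$, and reflection gives $\dot q\to0$.

Every limit point of the solution is thus balanced. The sup-norm distance to such a point is nonincreasing, so the solution converges to it. ∎

### Appendix C

*Proof of Lemma 5.2.* Let $X$ be the unique solution of $2X=(N-1)\psi(X)$. Then $r(N-1)/2<X<\rho N/2$. Put $j_*=\lfloor X/\Lambda\rfloor\ge2$, $P=\lfloor\log j_*\rfloor$ and $\eta=\eta_{P+1}$. Along a solution, define
$$A(\gamma)=\min_i\{q_i+(i-1)\gamma\},\qquad\Delta(\gamma)=\min\{X,\ (N-1)\gamma-X\}-A(\gamma).$$
Both minima have slopes in $[0,N-1]$ as functions of $\gamma$. Hence $\Delta$ is $(N-1)$-Lipschitz in $\gamma$.

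*Claim i). If $\gamma\in I_j$ and $s(\gamma)>0$, then $\Delta(\gamma)$ decreases at rate at least $2s(\gamma)$ whenever $\Delta(\gamma)\ge(|j-j_*|+1)\Lambda$.*

Under this condition, $A(\gamma)\le j\Lambda$ and $A(\gamma)-(N-1)\gamma\le-(j+1)\Lambda$. Let $i$ attain the minimum defining $A(\gamma)$. Then $g_{i-1}\ge\gamma$ and $\psi(q_i)\ge\ell_j\ge\gamma+s(\gamma)$. So the first minimum in (4) is at least $\gamma+s(\gamma)$.

If $i<N$, then $g_i\le\gamma$. If $i=N$, then $\psi(-q_N)\le\ell_{j+1}\le\gamma-s(\gamma)$. In either case, the second minimum in (4) is at most $\gamma-s(\gamma)$. Thus $\dot q_i\ge2s(\gamma)$, which proves the claim.

*Claim ii). Let $j_0\in\{j_*,j_*+1\}$ and $m\in\{1,2,4,\dots,2^{P-1}\}$. There are $j$ and $\gamma\in I_j$ with*
$$|j-j_*|\le m,\qquad s(\gamma)=m\eta/4,\qquad(N-1)|\gamma-\ell_{j_0}|\le m\Lambda .$$
*The same holds with $-s$ in place of $s$.*

For $s$, let $j$ be the least multiple of $m$ with $j\ge j_0$, and take $\gamma=\ell_j-m\eta/4$. For $-s$, let $j$ be the greatest multiple of $m$ with $j<j_0$, and take $\gamma=\ell_{j+1}+m\eta/4$. In both cases $|j-j_*|\le m$, so all indices involved lie in $[2^{P-1},2^{P+2})$. Hence $w_j\ge m\eta$, which gives the stated value at $\gamma$.

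The cells between $I_j$ and $\ell_{j_0}$ have indices strictly between two consecutive multiples of $m$. Their total width is at most
$$\eta_{P-1}\sum_{k=1}^{m-1}2^{\nu(k)}=\tfrac12\eta_{P-1}\,m\log m.$$
Therefore $|\gamma-\ell_{j_0}|\le mP\eta_{P-1}\le m\kappa2^{1-P}$. Since $N-1<2^{P+2}\Lambda/r$ and $\kappa\le r/8$, the claim follows.

Now fix $j_0$, and take $m=2^{P-1},\dots,2,1$ in turn, each with its $\gamma$ from Claim ii). By Claim i), $\Delta(\gamma)$ falls at rate at least $m\eta/2$ until it is at most $2m\Lambda$, and it stays at or below that level. From then on, $\Delta(\ell_{j_0})\le3m\Lambda$.

The first $m$ is of order $N$, and initially $\Delta(\gamma)\le X+DN$. The first step thus takes time $O(1/\eta)$. Each later step starts with $\Delta(\gamma)\le6m\Lambda+m\Lambda$, and takes time at most $10\Lambda/\eta$. After time $O(P/\eta)$, we therefore have $\Delta(\ell_{j_0})\le3\Lambda\le\varepsilon$ for both values of $j_0$.

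Since $\ell_{j_*+1}\le\psi(X)=2X/(N-1)\le\ell_{j_*}$, this gives
$$q_1\ge A(\ell_{j_*})\ge X-\varepsilon,\qquad q_N\ge A(\ell_{j_*+1})-(N-1)\ell_{j_*+1}\ge-X-\varepsilon .$$
Hence $q_1+q_N\ge-2\varepsilon$. The mirror of (4) is (4) with $-s$ in place of $s$. Both claims hold for it, so $q_1+q_N\le2\varepsilon$ after time $O(P/\eta)$ as well.

Finally, $2^P=O(N)$, and $2^{(P+1)/2}\le N$ for large $N$. Thus $P/\eta=O(N\omega(N)\log^2N)$. Lemma 5.1 controls the gaps. ∎

### Appendix D

*Proof of Lemma 5.4.* For each large $M$, choose a limiting platoon $q^M$ of $M$ vehicles. Let $X_M=(q_1^M-q_M^M)/2\ge(M-1)r/2$. By Objective 3, its ends are within $\varepsilon$ of $\pm X_M$. Split it into $a(M)$ vehicles at positions $\ge0$ and $b(M)$ vehicles at positions $\le0$, separated by a gap $\sigma(M)$. Both counts tend to infinity. Fix $M_0$ so that, for $M\ge M_0$, both are large enough for Definition 3.1 to apply. Put $C=4\varepsilon+2\rho$.

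*Claim i). $X_{M+1}\le X_M+C$.*

Removing the last vehicle of $q^{M+1}$ leaves all net forces nonpositive. By Lemma 2.1, the test solution of size $M$ stays below this configuration and below $q^M$. Hence $q_1+q_M\le X_M-X_{M+1}+2\varepsilon+\rho$ at all times. Objective 3 gives the claim.

In the next two claims, assume that $X_{M'}>X_M+C$.

*Claim ii). $\sigma(M')<\sigma(M)$, and $t_{a(M)+1}\le T_N$ for $N=a(M)+b(M')$.*

Shift the front part of $q^M$ so that it ends at $\sigma(M)$. Shift the rear part of $q^{M'}$ so that it begins at $0$. Both shifts are forward and at most $\rho$. The combined configuration $z$ satisfies
$$z_1+z_N\le X_M-X_{M'}+2\varepsilon+2\rho<-2\varepsilon,$$
and $f_i(z)\le0$ for $i\ne a(M)+1$. By Lemma 2.1, the test solution stays below $z$ until time $t_{a(M)+1}$. It is not centered during that period, so $t_{a(M)+1}\le T_N$.

If $\sigma(M)\le\sigma(M')$, the force on vehicle $a(M)+1$ in $z$ is also nonpositive. The test solution then stays below $z$ forever, contrary to Objective 3.

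*Claim iii). $a(M')>a(M)$ and $b(M')>b(M)$.*

Suppose that $k:=a(M')\le a(M)$. The test solution of size $M'$ stays below $q^{M'}$. In particular, $q_{k+1}\le0\le q^M_{k+1}+\rho$ at all times. Apply Lemma 2.1 with $\delta=0$, $S=\{1,\dots,k\}$, and
$$z_i=q_i^M+\rho\quad(i\le k+1),\qquad z_i=q_i^{M'}\quad(i>k+1).$$
It gives $q_1\le X_M+\varepsilon+\rho$ forever, while $q_{M'}\le-X_{M'}+\varepsilon$. This contradicts Objective 3. Applying the same argument to the mirror law gives the assertion about $b$.

For $j\ge1$, let $M_j$ be the first size $M\ge M_0$ with $X_M\ge X_{M_0}+3Cj$. By Claim i), the overshoot is at most $C$. Thus $X_{M_{j+1}}>X_{M_j}+C$ and $M_j=O(j)$. By Claims ii) and iii), the configurations $z^y=q^{M_{6y}}$ have all the stated properties. The selection depends only on the half-lengths $X_M$, so it also serves for the mirror law. ∎
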